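# The Information Cost of Learning Near-Pareto-Optimal Conventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Sandholm asked whether two agents can learn a near-Pareto-optimal convention without finding out each other's preferences, not even each other's favorite convention. We determine how much the play must reveal. There are $N$ conventions with payoffs in $(0,1]$, and we take the worst case over priors that are independent across agents and symmetric across conventions. Suppose that the outcome must always be $\epsilon$-Pareto-optimal, with $\epsilon<1/3$. Then announcing a favorite, which leaks $\ln N$ nats, is optimal up to an additive constant. Hiding both favorites from an observer who has $t$ guesses, for $t$ up to a constant fraction of $N$, costs $\Theta(\ln N+\sqrt{t\ln(N/t)})$ nats. We give the tight order for every $\epsilon<1$ and every failure probability below a small constant. It changes at $\epsilon=1/3$ and at $\epsilon=1/2$. The lower bounds hold for any running time. The matching algorithms are for agents who know their own payoffs and share random bits.

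## 1 Introduction

Agents who learn to coordinate also learn about each other. Every action is evidence about the payoffs of the agent who took it, and this evidence can be exploited in later dealings. A multiagent learning algorithm therefore has a cost besides its running time: *how much must the agents reveal in order to agree on a good equilibrium?*

Wang and Sandholm [14] raised this issue for coordination games, where the aim is to reach a Pareto-optimal strict equilibrium, or *convention*. One agent could simply point to its favorite. They reject this solution because agents may be unwilling to signal even their favorites, and they ask whether the aim can be met with no knowledge of the other's preferences. Their algorithm avoids explicit signals by using adaptive play with trembles. It comes with no bound on what can be inferred from the play.

In this paper we give tight bounds on that quantity for two agents whose preferences are independent and symmetric across the $N$ conventions. For accuracy $\epsilon<1/3$ and zero failure probability, the worst case is as follows.

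- Every algorithm leaks at least $\ln N-O(1)$ nats. Thus the rejected solution is essentially the most private one.
- Protecting the favorites forces the agents to reveal more about everything else. Fix $\gamma\in(0,1/2)$, and require that $t$ guesses find an agent's favorite with probability at most $\gamma$. For $t$ up to a small constant times $N$, the least possible leakage is $\Theta(\ln N+\sqrt{t\ln(N/t)})$.
- In particular, hiding all but a constant amount of the $\ln N$ nats in each favorite forces the disclosure of $\Omega(\sqrt N)$ nats. It also takes $\Omega(\sqrt N/\ln N)$ expected rounds, even if each agent knows its payoffs from the start.

Section 3 proves the lower bounds and Section 4 gives matching algorithms. Both sections also treat larger $\epsilon$ and positive failure probability.

## 2 Definitions and background

### 2.1 Coordination games with private preferences

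Agents 1 and 2 each have the action set $[N]=\{1,\dots,N\}$, and $-i$ is the agent other than $i$. If both play $j$, agent $i$ receives $u_i(j)\in(0,1]$. Otherwise both receive zero.[^1] We call the strict equilibrium $(j,j)$ *convention $j$*.

**Definition 1 [Near-Pareto-optimality]** *Convention $j$ $\epsilon$-dominates convention $o$ if $u_i(j)>u_i(o)+\epsilon$ for both agents. A convention is $\epsilon$-PO if no convention $\epsilon$-dominates it.*

This is the criterion of [14]. When there are no ties, $0$-PO means Pareto-optimal.

**Definition 2 [Neutral prior]** *A distribution of $(u_1,u_2)$ is neutral if $u_1$ and $u_2$ are independent, the law of each is invariant under permutations of $[N]$, and each $u_i$ almost surely has a unique maximizer $F_i$, called agent $i$'s favorite.*

In an *algorithm*, agent $i$ chooses each action using $u_i$, its private random bits, a shared random string $R$, and the past joint actions. Play stops almost surely, at a time determined by $R$ and the joint actions. The *record* $\Pi$ consists of $R$ and all the joint actions. The *outcome* $o$ is agent 1's last action. The algorithm *fails* unless the last joint action is an $\epsilon$-PO convention. Probabilities are taken over both the prior and the random bits.

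An agent that knows $u_i$ can simulate noisy observations of it. Our lower bounds therefore cover the imperfect monitoring setting of [14] whenever the two agents' payoff noises are independent.

**Definition 3 [Leakage and discretion]** *The leakage of an algorithm is $\mathcal L=I(u_1;\Pi)+I(u_2;\Pi)$, where $I$ is mutual information in nats. The algorithm is $(t,\gamma)$-discreet if $\Pr\{F_i\in S(\Pi)\}\le\gamma$ for both agents $i$ and every rule $S$ that maps a record to a set of at most $t$ conventions.*

Discretion is a weak requirement, since it allows a favorite to be exposed with probability $\gamma$. We take $\gamma<1/2$, which rules out tossing a coin to decide who announces a favorite.

### 2.2 Information theory: Necessary background

Fix $R$ and a sequence of joint actions. The event that this sequence is played is the intersection of an event about agent 1's private data and an event about agent 2's. This gives the standard rectangle property: *the agents' private data, being independent a priori, are also independent given $\Pi$.*

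Consequently $\mathcal L=I(u_1,u_2;\Pi)$. Moreover, an agent's own data add nothing to what the record says about the other agent. So Definition 3 describes what the agents learn about each other, as well as what an observer learns.[^2]

Let $d(x\|y)$ be the relative entropy between Bernoulli distributions with means $x$ and $y$. We use three standard facts.

**(I1)** If $Y_1,\dots,Y_n$ are independent bits with mean $y$, then for any random variable $Z$,
$$\sum_j \mathbb E\, d(\Pr\{Y_j=1\mid Z\}\,\|\,y)=\sum_j I(Y_j;Z)\le I(Y_1,\dots,Y_n;Z).$$

**(I2)** $d(x\|y)\ge (x-y)^2/(2\max\{x,y\})$ and $d(x\|y)\ge x\ln(x/y)-x$.

**(I3)** Suppose that an event has probability $\alpha$ under the joint law of $(Y,Z)$, and probability at most $\beta$ under the product of the marginals. Then $I(Y;Z)\ge\alpha\ln(1/\beta)-\ln2$.

### 2.3 Communication and privacy

Conitzer and Sandholm [8] used communication complexity to bound the time needed to learn in games. The information revealed by two-party protocols was studied by Bar-Yehuda et al. [3]. Brandt and Sandholm [7] proved impossibility results for perfect privacy in social choice. Feigenbaum, Jaggard and Schapira [10] and Ada et al. [1] quantified the privacy lost in auctions and other problems. Our agents may choose any acceptable outcome, and we ask how protecting one secret affects the rest.

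The closest technical work concerns disjointness of independent random subsets of $[N]$. Babai, Frankl and Simon [2] proved a communication lower bound of $\Omega(\sqrt N)$, and Bottesch, Gavinsky and Klauck [6] matched it; see also Hunter et al. [12]. Bauer, Farshim and Mazaheri [5] proved communication lower bounds for finding a common element of such sets. These results do not apply directly here, because a Pareto-optimal convention can be found with $\lceil\log_2N\rceil$ bits of communication. Any further cost has to come from discretion.

We borrow three ideas. Accounting for information one coordinate at a time is standard in information complexity [4]. Our *Cover* step and its alternating use come from Håstad and Wigderson [11]. Choosing one agent's best option among the other's top options is the shortlisting procedure studied by de Clippel, Eliaz and Knight [9]. Announcing a shortlist of size $\Theta(t)$ leaks $\Theta(t\ln(N/t))$ nats. We show that the square root of this, plus $\ln N$, is the right order.

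Our objective is the following bound. Put $\varphi(x)=\ln(2+Nx^2)/x$, and read $\varphi(0)$ and $1/0$ as $\infty$.

**The cost of discretion:** For $N\ge3t$ and failure probability $\delta$, define $\Lambda$ and $s_0$ by Table 1, and let $s=\max\{s_0,\delta\}$.

| ACCURACY | $\Lambda$ | $s_0$ |
|---|---|---|
| $0\le\epsilon<1/3$ | $\ln N+\min\{\sqrt{t\ln(N/t)},\ \varphi(\delta)\}$ | $\sqrt{\ln(N/t)/t}$ |
| $1/3\le\epsilon<1/2$ | $\ln N+\min\{\sqrt t,\ 1/\delta\}$ | $1/\sqrt t$ |
| $1/2\le\epsilon<1$ | $\ln N$ | $1$ |

Table 1: By Theorems 2 and 3, the least worst-case leakage of a $(t,\gamma)$-discreet algorithm is $\Theta(\Lambda)$ when $t/N$ and $\delta$ are below a constant depending on $\gamma$.

The function $\varphi$ is decreasing, because $\ln(2+y)>2y/(2+y)$ for $y\ge0$. For $x=N/t\ge3$ we have $x\le2+x\ln x\le x^2$. Hence, in the first row,
$$ts_0\le\varphi(s_0)\le2ts_0. \tag{1}$$
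It follows that $\Lambda=\Theta(\ln N+\varphi(s))$ in the first row. In the second row, $\Lambda=\ln N+1/s$. In all rows, $s\ge1/\sqrt t$.

## 3 A lower bound for the imperfect monitoring setting

The agents must make sure that the outcome is not dominated by agent 1's favorite. They can do this by *finding* an outcome that agent 2 also likes, or by *checking* that agent 2 dislikes that favorite. Finding is expensive when agent 2 likes few conventions. Checking is expensive when agent 2 likes many, because a hidden favorite has to be checked together with its decoys. We construct a prior that balances the two costs.

**Drawing the game (parameters $0<p\le q<1$)**

Do the following independently for each agent $i$.

1. Draw $F_i$ uniformly from $[N]$.
2. Independently of $F_i$ and independently for each $j$, draw bits $A^i_j\le B^i_j$ with means $p$ and $q$.
3. Give $F_i$ the *grade* 3. Give every other convention $j$ the grade $A^i_j+B^i_j$.
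4. Let $u_i(j)\in(0,1]$ be a fixed increasing function of the grade, such that the payoffs of any two possible grades differ by more than $\epsilon$.

Step 4 can be carried out if $\epsilon<1/3$. If $p=q$, grade 1 never occurs, and $\epsilon<1/2$ suffices. The prior is neutral.

Write $\theta_i=(F_i,A^i,B^i)$. The record depends on $\theta_i$ only through $u_i$, so $I(\theta_i;\Pi)=I(u_i;\Pi)$. The variables $\theta_1$ and $\theta_2$ are independent given $\Pi$. Fix an algorithm that fails with probability at most $\delta$, and put $\ell=4+\ln(q/p)$. We first bound the cost of finding.

**Lemma 1** *For each agent $i$, $\ \Pr\{A^i_o=B^{-i}_o=1\}\le 2q+11q\mathcal L/\ell$.*

*Proof.* We first claim that for all $a,b\in[0,1]$,
$$-(a-p)(b-q)\le\frac{11q}{\ell}\,D,\qquad\text{where } D=d(a\|p)+d(b\|q). \tag{2}$$
Let $\rho=q/p$. By (I2) and the inequality of arithmetic and geometric means,
$$|a-p|\,|b-q|\le\sqrt{\max\{a,p\}\max\{b,q\}}\;D. \tag{3}$$
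The left side of (2) is positive only in the following cases.

- If $p<a\le e^2\sqrt{pq}$ and $b<q$, then (3) bounds it by $eq\rho^{-1/4}D$.
- If $a>e^2\sqrt{pq}$ and $b<q$, then (I2) gives $D\ge a(1+\frac12\ln\rho)$. So it is at most $aq\le4qD/\ell$.
- If $a<p$ and $q<b\le e^2q$, then (3) bounds it by $eq\rho^{-1/2}D$.
- If $a<p$ and $b>e^2q$, then (I2) gives $D\ge b$. So it is at most $pb\le q\rho^{-1}D$.

Since $\rho^{1/4}\ge\ell/4$ and $4e<11$, the claim follows.

Now take $i=1$, and let
$$a_j=\Pr\{A^1_j=1\mid\Pi\},\qquad b_j=\Pr\{B^2_j=1\mid\Pi\},\qquad w_j=(a_j-p)(b_j-q).$$
Conditional independence gives $\mathbb E\,a_jb_j=\Pr\{A^1_j=B^2_j=1\}=pq$, so $\mathbb E\,w_j=0$. The positive and negative parts of $w_j$ therefore have the same mean. By (2) and (I1),
$$\sum_j\mathbb E\,w_j^+=\sum_j\mathbb E\,w_j^-\le11q\mathcal L/\ell.$$
The outcome is a function of $\Pi$, so the probability in the lemma equals $\mathbb E\,a_ob_o$. Finally,
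$$a_ob_o=w_o+pb_o+qa_o-pq\le\sum_jw_j^++2q. \qquad∎$$

Next we bound the cost of checking. For a real number $t\ge1$, let
$$H_i=\{j:\Pr\{F_i=j\mid\Pi\}>1/t\}.$$
These are the conventions that the record singles out as possible favorites of agent $i$. There are fewer than $t$ of them.

**Lemma 2** *For each agent $i$,*
$$\Pr\{o\notin\{F_1,F_2\},\ B^{-i}_o=0,\ F_i\notin H_i\}\le\frac{2\delta}{q}+\frac{2\,(I(\theta_{-i};\Pi)+1)}{tq}.$$

*Proof.* Take $i=1$ and call the probability $\alpha$. Let $Z$ be the indicator of the event that $o\ne F_2$ and $B^2_o=0$. It is a function of $\Pi$ and $\theta_2$. Hence, given $(\Pi,Z)$, the variables $\theta_1$ and $\theta_2$ are still independent, and $F_1$ still has the distribution $f_j=\Pr\{F_1=j\mid\Pi\}$. Put $b_j=\Pr\{B^2_j=1\mid\Pi,Z\}$ and $J=[N]\setminus(H_1\cup\{o\})$. Then $\alpha=\mathbb E[Z\sum_{j\in J}f_j]$.

Suppose that $Z=1$, $F_1\ne o$ and $B^2_{F_1}=1$. Then both agents grade $F_1$ above $o$, so the algorithm fails. Thus
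$$\delta\ge\mathbb E\Big[Z\sum_{j\in J}f_jb_j\Big].$$
Every $b\in[0,1]$ satisfies $b\ge q/2-d(b\|q)$. This is clear for $b\ge q$. For $b<q$ it follows from $q-b\le q/2+(q-b)^2/(2q)$ and (I2). Since $f_j\le1/t$ on $J$, fact (I1) gives
$$\delta\ge\frac{q\alpha}{2}-\frac1t\sum_j\mathbb E\,d(b_j\|q)\ge\frac{q\alpha}{2}-\frac{I(\theta_2;\Pi,Z)}{t}.$$
The lemma follows because $I(\theta_2;\Pi,Z)\le I(\theta_2;\Pi)+\ln2$. ∎

An algorithm that pays neither cost has to expose a favorite. Let $E$ be the event that, for some agent $i$, either $o=F_i$, or both $A^i_o=1$ and $F_i\in H_i$.

**Lemma 3**
$$1-\Pr\{E\}\le e^{-Np^2}+4q+\frac{5\delta}{q}+\frac4{tq}+\Big(\frac{22q}{\ell}+\frac2{tq}\Big)\mathcal L .$$

*Proof.* Except with probability $\delta+e^{-Np^2}$, the algorithm succeeds and some $j$ has $A^1_j=A^2_j=1$. Suppose that this happens and $E$ does not. Then $o$ is nobody's favorite.

Both agents give $j$ grade at least 2, and $j$ does not $\epsilon$-dominate $o$. So $A^i_o=1$ for some $i$. Since $E$ does not occur, $F_i\notin H_i$. According to the value of $B^{-i}_o$, the event of Lemma 1 or that of Lemma 2 occurs. Add the two bounds over both agents and use $\delta\le\delta/q$. ∎

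Our first theorem places no discretion requirement on the algorithm. It should be compared with announcing $F_1$, which never fails and leaks exactly $\ln N$.

**Theorem 1** *There is an absolute constant $C$ with the following property. For all $N\ge2$, $0\le\epsilon<1/3$ and $\delta\ge0$, there is a neutral prior under which every algorithm that fails with probability at most $\delta$ has $\mathcal L\ge(1-C\sqrt\delta)\ln N-C$.*

*Proof.* By taking $C$ large, we may assume that $N$ is large and $\delta\le1/4$. Choose
$$p=N^{-2/5},\qquad q=\max\{\sqrt\delta,\,N^{-1/10}\},\qquad t=N^{1/5}.$$
If $\mathcal L>\ln N$, there is nothing to prove. Otherwise, since $\ell\ge0.3\ln N$, Lemma 3 gives
$$\Pr\{E\}\ge1-O(\sqrt\delta+N^{-1/10}\ln N).$$
If $\Pi$ were independent of $(\theta_1,\theta_2)$, with $o$ and $H_i$ the same functions of $\Pi$, then $E$ would have probability at most $2(1+pt)/N\le4/N$. By (I3), $\mathcal L\ge\Pr\{E\}\ln(N/4)-\ln2$, which gives the bound. ∎

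**Theorem 2** *Fix $0<\gamma<1/2$. There is a constant $c>0$ such that, for all integers $1\le t\le cN$, all $0\le\delta\le c$ and all $0\le\epsilon<1$, some neutral prior has the following property. Every $(t,\gamma)$-discreet algorithm that fails with probability at most $\delta$ has leakage $\Omega(\Lambda)$ and takes $\Omega(\Lambda/\ln N)$ expected rounds. The constants depend only on $\gamma$.*

*Proof.* Note that $N\ge1/c$ is large. Each row of Table 1 has at most two terms. It suffices to give a prior for each term, and then use the prior for the larger one.

*The term $\ln N$.* Draw grades with $p=q=N^{-1/3}$. In place of Step 4, give grades $0,2,3$ the payoffs $\eta,\,1-\eta,\,1$, where $0<2\eta<1-\epsilon$. With probability at least $1-\delta-e^{-Np^2}\ge1/2$, the algorithm succeeds and some convention has positive grade for both agents. In that case $o$ has positive grade for some agent. For an outcome independent of $(\theta_1,\theta_2)$, this has probability at most $4N^{-1/3}$. So (I3) gives $\mathcal L=\Omega(\ln N)$.

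*The second term.* Let $g=1-2\gamma$ and $K=40/g$. If $Ks>g/32$, the second term is $O(\ln N)$ and we are done. Otherwise put $q=Ks$. Take $p=K/\sqrt N$ in the first row and $p=q$ in the second. Since $s\ge1/\sqrt t$, in both rows $K/\sqrt N\le p\le q$ and $tq\ge K$. Each of the first four terms on the right side of Lemma 3 is then at most $g/8$.

The set $H_i\cup\{o\}$ is determined by the record and has at most $t$ elements. Discretion therefore gives $\Pr\{E\}\le2\gamma$, and Lemma 3 yields
$$\frac g2\le\Big(\frac{22Ks}{\ell}+\frac{2}{Kts}\Big)\mathcal L .$$
In the first row, $\ell=4+\ln(s\sqrt N)\ge\frac12\ln(2+Ns^2)$. Also $ts\ge ts_0\ge\varphi(s)/2$, by (1) and the monotonicity of $\varphi$. Hence $\mathcal L=\Omega(\varphi(s))$. In the second row, $\ell=4$ and $ts\ge1/s$, so $\mathcal L=\Omega(1/s)$.

*Rounds.* Given $R$, the possible sequences of joint actions form a prefix-free set over an alphabet of size $N^2$. The conditional entropy of the sequence is thus at most $2\ln N$ times its expected length. This entropy is at least $\mathcal L$. ∎

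Theorem 2 also applies when secrecy is measured by mutual information. Suppose that $I(F_i;\Pi)\le\lambda$ for both agents, where $\lambda$ is a constant. By (I3), the algorithm is $(t,1/3)$-discreet for $t$ a small constant multiple of $N$. So for $\epsilon<1/3$ and $\delta\le1/\sqrt N$, its leakage under the prior of Theorem 2 is $\Omega(\sqrt N)$.

## 4 Efficient algorithms that meet the lower bound

We describe the algorithms in terms of self-delimiting binary messages. The sender transmits $\lfloor\log_2N\rfloor$ bits per round through its actions, while the other agent plays action 1. In the last round both play the outcome. The record is a function of $R$ and the messages, so *the leakage is at most the expected number of bits sent.* Shared randomness plays the role that a random hash function plays in [14].

Set
$$\kappa=\ln(5/\gamma),\qquad \tau=\lceil225\,t/\gamma^2\rceil,\qquad q=\min\{\gamma/20,\ s/3\},\qquad h=\lceil\log_2(1/q)\rceil .$$
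If $t\le cN$ with $c=c(\gamma)$ small, then $2\tau/N\le\gamma/5$ and $Nq^2\ge\kappa$. Fix a partition of $[N]$ into *blocks* whose sizes lie in $[\tau,2\tau)$.

Each agent begins by privately disguising its favorite as an ordinary convention.

**Masking the favorite (agent $i$)**

1. Rank the conventions from best to worst, breaking ties at random.
2. Remove $F_i$ and reinsert it at one of the $N$ positions, chosen uniformly.
3. Draw $N$ independent uniform numbers from $[0,1]$ and assign them in increasing order along the new ranking. Call the number assigned to $j$ its *score* $X^i_j$.
4. Let $U_i=\{j:X^i_j\le q\}$.

Under a neutral prior, the new ranking is uniform even when $F_i$ and the sorted list of agent $i$'s payoffs are given. Hence the scores are independent and uniform. The score vector, the favorite and the sorted payoffs are mutually independent. Among conventions other than $F_i$, a strictly better convention has a lower score.

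The agents use four routines. Each call uses its own part of $R$. To *fall back* means that an agent names its favorite, which becomes the outcome. Such an outcome is always $0$-PO.

**Cover$(U,\rho)$**

The sender holds a set $U$, and both agents know a set $V$. They read $R$ as a sequence of independent random subsets of $[N]$, each containing every element independently with probability $\rho$. The sender transmits the index of the first subset that contains $U\cap V$. The agents replace $V$ by its intersection with that subset.

Every element of $U\cap V$ survives a cover, and every other element of $V$ survives with probability $\rho$. The index has mean $\rho^{-|U\cap V|}$, and an index $m$ can be sent in at most $2\log_2m+1$ bits. By Jensen's inequality, the expected cost is at most $2|U\cap V|\log_2(1/\rho)+1$ bits.

**Find$(n,p)$, for $n\le N$ and $p\le q$**

1. Let $V=[n]$, $A=\{j\le n:X^1_j\le p\}$ and $B=U_2\cap[n]$.
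2. Agent 1 performs Cover$(A,p/q)$.
3. Repeat $h$ times: agent 2 performs Cover$(B,1/2)$, and then agent 1 performs Cover$(A,1/2)$.
4. Agent 2 marks the elements of $B$ in $V$. Agent 1 names, by its position in $V$, the element $o$ of $A\cap B$ with the lowest score $X^1_o$. If there is none, agent 1 falls back.

**Compare**

Each agent names the block of its favorite. If the blocks coincide, agent 1 falls back.

**Check$(i)$, used after Compare**

1. Let $V$ be the block of $F_i$.
2. Repeat $h$ times: agent $-i$ performs Cover$(U_{-i},1/2)$, and agent $i$ says whether $F_i\in V$. Return at the first negative answer.
3. If all answers were positive, agent $i$ falls back.

If Check$(i)$ returns, then $F_i\notin U_{-i}$. The next lemma bounds the cost of running each routine unconditionally. This also bounds its expected contribution to an algorithm that only sometimes calls it.

**Lemma 4** *Apart from falling back, Find$(n,p)$ sends $O(np\ln(eq/p)+h)$ expected bits, and Check$(i)$ sends $O(1+\tau q)$ expected bits. Find falls back with probability at most $e^{-npq}$, and Check with probability at most $2q$.*

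*Proof.* In Find, Step 2 costs at most $2np\log_2(q/p)+1$. Given the scores, the probability that $j$ survives a sequence of covers is a product with one factor for each cover. The factor is 1 if $j$ is in the sender's set, and $\rho$ otherwise. For $r<h$ we have $q\le2^{-r}$. So after $r$ repetitions of Step 3,
$$\mathbb E|A\cap V|\le np\,(q+2^{-r})\le2np\,2^{-r},$$
$$\mathbb E|B\cap V|\le nq\,\big(p+(p/q)2^{-r}\big)\le2np\,2^{-r}.$$
Hence Step 3 costs $O(np+h)$. Since $2^{-h}\le q$, it ends with $\mathbb E|V|\le4npq$, and Step 4 costs $O(np+1)$. All of $A\cap B$ survives, and this set is empty with probability $(1-pq)^n\le e^{-npq}$.

In Check, repetition $r$ is reached with probability at most $q+2^{1-r}\le2^{2-r}$. Given $F_i$, reaching it is independent of agent $-i$'s scores for the other conventions. Conditional on reaching it, we therefore have $\mathbb E|U_{-i}\cap V|\le1+2\tau q$. Summing over $r$ gives the cost. The favorite survives all $h$ covers with probability at most $q+2^{-h}\le2q$. ∎

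The first algorithm finds a convention that is undominated under the masked rankings, and then tests it against the two favorites.

**Choosing a convention ($\epsilon<1/3$)**

1. Run Find$(N,\kappa/(Nq))$ to obtain $o$.
2. Run Compare.
3. Unless $s=\delta$, run Check$(1)$ and Check$(2)$.
4. Play $o$.

The call in Step 1 is legitimate because $Nq^2\ge\kappa$.

For larger $\epsilon$ the search can be cheaper. Call $j$ *high for agent $i$* if $j\ne F_i$ and $u_i(j)>\epsilon$. Let $n_i$ be the number of such conventions. It is a function of agent $i$'s sorted payoffs. Where both agents qualify for a role below, the smaller index is used.

**Choosing a convention ($\epsilon\ge1/3$)**

1. Each agent says whether its two largest payoffs differ by at most $\epsilon$. If one says yes, it names its lowest-score convention, which becomes the outcome.
2. Run Compare. If $\epsilon\ge1/2$, play convention 1 and stop.
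3. Each agent $i$ says whether $|U_i|\le n_i$.
4. If both say yes, play the result of Find$(\lceil\kappa/q^2\rceil,q)$.
5. Otherwise let $-i$ be an agent who said no. Agent $i$ names its lowest-score convention $o$. Unless $s=\delta$, run Check$(i)$. Play $o$.

**Lemma 5** *Both algorithms fail with probability at most $\delta$. For the first, this holds even with $\epsilon=0$.*

*Proof.* Falling back never fails, so consider a run without it. Whenever Compare is passed, $F_1\ne F_2$.

In the first algorithm, suppose that both agents strictly prefer $j$ to $o$. If $j$ is nobody's favorite, both of its scores are below those of $o$. Then $j\in A\cap B$, contrary to the choice of $o$. So $j=F_i$ for some $i$. Since $j\ne F_{-i}$, we get $X^{-i}_j<X^{-i}_o\le q$, that is, $F_i\in U_{-i}$.

In the second algorithm, an agent's lowest-score convention is either its favorite or the best of the others. So an outcome chosen in Step 1 is $\epsilon$-PO. After Step 1, each agent's non-favorites pay it less than $1-\epsilon$. Suppose that $j$ $\epsilon$-dominates the outcome. Then $j$ pays both agents more than $\epsilon$.

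- If $\epsilon\ge1/2$, this makes $j$ the favorite of both agents, which is impossible.
- In Step 4, every element of $U_i$ is high for agent $i$ or equals $F_i$. Since $o\in U_1\cap U_2$, convention $j$ pays both agents more than $2\epsilon\ge1-\epsilon$. Again $j$ would be the favorite of both.
- In Step 5, agent $i$ can strictly prefer only $F_i$ to $o$. So $j=F_i$, and $j$ is high for agent $-i$. Since $|U_{-i}|>n_{-i}$, the set $U_{-i}$ contains all of that agent's high conventions. Thus $F_i\in U_{-i}$.

In either algorithm, failure thus requires $F_i\in U_{-i}$ for an agent $i$ whose favorite is checked unless $s=\delta$. The check excludes this event. If $s=\delta$, the event has probability at most $2q\le\delta$ in total over both agents. ∎

**Lemma 6** *Both algorithms are $(t,\gamma)$-discreet.*

*Proof.* Fix $i$. Let $W$ consist of $R$, both score vectors, both sorted payoff lists, and $F_{-i}$. The favorite $F_i$ is uniform and independent of $W$.

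For each block $\beta$, imagine that agent $-i$ performs all $h$ covers of Check$(i)$ starting from $V=\beta$. Let the *cell* $C_{\beta,r}$ be the set removed by the $r$th cover. The cells are disjoint and are determined by $W$.

Call a run *bad* if Find is called and falls back, if the favorites share a block, or if either favorite would survive all $h$ covers of its check. Both calls to Find have $npq\ge\kappa$. By Lemma 4, a run is bad with probability at most
$$e^{-\kappa}+2\tau/N+4q\le3\gamma/5.$$

In a run that is not bad, nobody falls back. Given $W$, the favorite $F_i$ then affects the messages only through its block and the answers in Check$(i)$. So the record is determined by $W$ and the cell containing $F_i$. A rule $S$ can therefore succeed, in such runs, for at most $t$ values of $F_i$ in each cell.

There are at most $N/\tau$ blocks, and $\sum_\beta\mathbb E|C_{\beta,r}|\le N2^{-r}$. Hence
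$$\Pr\{F_i\in S(\Pi),\text{ run not bad}\}\le\frac1N\sum_{\beta,r}\mathbb E\min\{t,|C_{\beta,r}|\}\le\sum_{r\ge1}\min\{t/\tau,\,2^{-r}\}.$$
Using $\min\{x,y\}\le\sqrt{xy}$, the last sum is at most $3\sqrt{t/\tau}\le\gamma/5$. The total probability is below $\gamma$. ∎

**Theorem 3** *Fix $0<\gamma<1/2$. There is a constant $c>0$ such that the following holds for all integers $1\le t\le cN$, all $0\le\delta\le c$ and all $0\le\epsilon<1$. Under every neutral prior, agents who know their own payoffs, share random bits and use the above algorithms are $(t,\gamma)$-discreet, fail with probability at most $\delta$, and have leakage $O(\Lambda)$. For $\epsilon<1/3$ they take $O(\Lambda/\ln N)$ expected rounds. The constants depend only on $\gamma$.*

*Proof.* By Lemmas 5 and 6, only the costs remain. Compare, the single-bit announcements outside the routines, and naming a convention take $O(\ln N)$ bits. This settles the third row of Table 1.

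Checks are run only when $s=s_0$, and then cost $O(1+ts_0)$. In the first row $ts_0\le\varphi(s_0)$ by (1), and in the second row $ts_0=1/s_0$.

By Lemma 4, Find costs $O(\varphi(q))=O(\ln N+\varphi(s))$ in the first row and $O(1/q)=O(1/s)$ in the second. So the expected number of bits is $O(\Lambda)$.

The first algorithm sends $O(h)$ messages, and therefore takes $O(\Lambda/\ln N+h)$ expected rounds. If $q\ge N^{-1/4}$, then $\varphi(q)\ge(\ln N)/(2q)$. If $q<N^{-1/4}$, then $\ln N<4\ln(1/q)$ and $\varphi(q)\ge(\ln2)/q$. In both cases $h\ln N=O(\varphi(q))=O(\Lambda)$. ∎

The first algorithm uses only rankings, so it can also follow a learning phase. Suppose that the agents know where the conventions are but see only noisy payoffs in $[0,1]$, drawn independently from distributions that depend only on their means. They play each convention $\lceil2\eta^{-2}\ln(4N/\delta')\rceil$ times and run the algorithm on the empirical rankings.

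By Hoeffding's inequality, all estimates are within $\eta/2$ except with probability $\delta'$. So the outcome is $\eta$-PO with probability at least $1-\delta-\delta'$. The sampling schedule is fixed, so the leakage bound is unchanged. In this setting, discretion protects each agent's empirical favorite.

## 5 Conclusions and future research

We determined, up to constant factors, how much two agents with neutral priors must reveal in the worst case to reach a near-Pareto-optimal convention while protecting their favorites. For $\epsilon<1/3$ and zero failure probability, announcing a favorite is optimal in total leakage up to an additive constant. Hiding the favorites from $t$ guesses raises the cost to $\Theta(\ln N+\sqrt{t\ln(N/t)})$, and one algorithm attains the optimal order of both leakage and running time.

Our algorithms expose a favorite with a small constant probability. The lower bounds also hold under the stricter requirement that a single guess succeed with probability $O(1/t)$, but we do not know whether they remain tight there. Correlated preferences, and agents who deviate in order to extract information, are also left open.

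## Footnotes

[^1]: Restricting to such games strengthens the lower bounds. The algorithms never use the payoffs of miscoordination, so they apply to any coordination game whose conventions are known to both agents.

[^2]: These notions place no limit on the observer's computation. Against computationally bounded agents, secure two-party computation [13] is an alternative under cryptographic assumptions.
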